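# Lynx: Which Walk Lengths Can a Graph Kernel Track on Dynamic Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The random walk kernel compares two graphs by counting their common walks, and the count is often cut off at a fixed length $k$. We ask for which $k$ this kernel can be tracked to small relative error while the graphs change. For weighted undirected graphs we give a complete answer, and it is not monotone. Polylogarithmic update time is possible for $k=1,2,3,4,6$. For every other $k$, including $5$, even a small polynomial approximation factor requires polynomial update time under the Online Matrix-Vector (OMv) conjecture. For simple graphs, our *Lynx* algorithms reach every $k\le 10$ and $k=12$, whereas $k=13$ is hard. None of the algorithms assumes low rank, sparsity or bounded degree.

## 1 Introduction

Graph kernels measure the similarity of networks such as molecules, brain networks and social graphs. The random walk kernel [8] adds up the walks of every length that two graphs have in common. Li, Tong, Xiao and Fan [15] introduced the problem of tracking it as the graphs evolve. Their *Cheetah* algorithms update a low rank approximation of each adjacency matrix. An update takes time at least linear in the number of nodes, and their error bound depends on the discarded eigenvalues.

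The kernel's series converges only when long walks are discounted heavily, so its first terms often dominate. A standard remedy is to stop at a fixed length [14, 18]. That length is normally regarded as a tuning parameter. We show that it decides whether the kernel can be tracked efficiently.

Under OMv, exact counting needs polynomial update time already for paths with three edges [4, 9]. In directed graphs, the standard four-layer reduction [10] also rules out approximation at length three. In an undirected graph, however, a walk can turn back. These folded walks swamp the signal in that reduction, which leaves room for approximation algorithms.

Our contributions are as follows.

1. **Problem Definition.** We pose the tracking problem one walk length at a time, with relative error.
2. **Algorithms and Analysis.** We obtain polylogarithmic update time for $k\in\{1,2,3,4,6\}$ on weighted graphs, and for $k\le10$ and $k=12$ on simple graphs.
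3. **Lower Bounds.** We show that the weighted list is complete under OMv. For simple graphs, we show that the shortest hard length is $11$ or $13$.

Section 2 states the problem and the results. Sections 3 and 4 give the algorithms, and Section 5 the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Definition

Table 1: Symbols

| Symbol | Definition |
|---|---|
| $A$, $\lVert A\rVert$ | adjacency matrix and its spectral norm |
| $n$ | number of nodes |
| $w_p=A^p\mathbf 1$ | weight of the $p$-step walks from each node |
| $W_k=\mathbf 1^\top A^k\mathbf 1$ | total weight of the $k$-step walks |
| $\kappa$, $T$ | $\lfloor k/2\rfloor$ and $k+1$ |
| $c$ | decay factor, a positive constant |

All graphs are undirected. A *weighted* graph has positive integer edge weights bounded by $n^{O(1)}$, and a *simple* graph has unit weights. The length $k\ge1$ is a constant.

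With uniform starting and ending probabilities, the kernel of [15] is $\sum_{j\ge0}c^jK_j$. We study its terms and its partial sums,

$$K_k=\frac{W_k(G_1)\,W_k(G_2)}{(n_1n_2)^2},\qquad K_{\le k}=\sum_{j=0}^kc^jK_j .$$

**Problem 1.** Fixed-Length Kernel Tracking

**Given:** *(1) graphs $G_1,G_2$ on fixed sets of $n_1,n_2\le n$ nodes, (2) an accuracy $\varepsilon\in[1/n,1/2]$, (3) a sequence of edge insertions, deletions and weight changes, fixed in advance and revealed online;*

**Track:** *a $(1\pm\varepsilon)$-approximation of $K_k$, or of $K_{\le k}$.*

A kernel is *trackable* if this can be done in expected amortized update time $(\varepsilon^{-1}\log n)^{O(1)}$ after nearly linear preprocessing, with each answer correct with high probability.

The OMv conjecture [10] concerns a Boolean $q\times q$ matrix that must be multiplied by $q$ vectors arriving online. It states that no bounded-error algorithm does so in total time $q^{3-\Omega(1)}$. We call a kernel *hard* if, under OMv, there is a $\delta>0$ with the following property. No algorithm with polynomial preprocessing and $O(n^\delta)$ amortized update and query time approximates the kernel within a factor $n^\delta$ with probability $2/3$.

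**Theorem 2.1.** *(Weighted Graphs) Both $K_k$ and $K_{\le k}$ are trackable for $k\in\{1,2,3,4,6\}$. Both are hard for every other $k$.*

**Theorem 2.2.** *(Simple Graphs) $K_k$ is trackable for $k\le10$ and for $k=12$. Both $K_k$ and $K_{\le k}$ are hard for odd $k\ge13$ and for even $k\ge28$.*

To track $K_k$, it suffices to track $W_k$ on each graph separately.

## 3 *Lynx-S* for Simple Graphs

This section treats $5\le k\le10$ and $k=12$. Shorter lengths are covered in Section 4. We allow weights in the description because that section reuses the algorithm.

### 3.1 The Proposed Algorithm

The algorithm splits the graph into nearly biregular pieces, in such a way that large pieces are rarely rebuilt. It then samples walks from both ends, using as many samples as the rebuilding schedule can pay for.

Replace each edge by two opposite arcs. Let $\lambda=\lceil\log_2n\rceil+1$ and $\Delta=32\lambda^2$. A *piece* is a set $P$ of arcs, identified with its matrix, together with powers of two $\omega,f,g\ge1$ such that:

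- all weights lie in $(\omega/2,\omega]$;
- each node in the set $L$ of tails has between $f/\Delta$ and $f$ outgoing arcs;
- each node in the set $R$ of heads has between $g/\Delta$ and $g$ incoming arcs.

The roles of a node as tail and as head are treated separately. The initial graph is inserted arc by arc, and a weight change is a deletion followed by an insertion.

**Algorithm 1** *Split* (subroutine maintaining the pieces)

1. Keep buckets $0,\dots,\lceil2\log_2n\rceil$. At the $j$-th arc insertion, let $i$ be the largest bucket index with $2^i\mid j$. Move the new arc and the contents of buckets $0,\dots,i$ into bucket $i$.
2. Partition each weight class of bucket $i$ as follows. Classify tails and heads by their degrees among the unassigned arcs, rounded up to powers of two. Take the arcs of the most frequent pair $(f,g)$. Repeatedly discard tails of degree below $4f/\Delta$ and heads of degree below $4g/\Delta$. The surviving arcs form a piece with *budget* $B=2^i$. Repeat until all arcs are assigned.
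3. On a deletion, remove the arc from its piece. While some tail or head violates its lower degree bound, evict its arcs. Then reinsert the evicted arcs.

Each bucket keeps its pieces in a fixed list of slots, which may be empty. A *word* is a sequence of $k$ slots, holding pieces $P_1,\dots,P_k$. We write $L_l,R_l,\omega_l,f_l,g_l,B_l$ for the data of $P_l$. The *count* of the word is $Z=\mathbf 1^\top P_1\cdots P_k\mathbf 1$, and $W_k$ is the sum of all counts.

We need one more subroutine. Let $\varphi\ge0$ be a function on a finite set whose values decrease over time. *Thin*$(\varphi,B)$ records the current function $\varphi^0$ and draws $sB$ items independently, with probability proportional to $\varphi^0$. An item $e$ drawn $j$ times receives the value

$$\tilde\varphi(e)=j\cdot\frac{\|\varphi^0\|_1}{sB}\cdot\frac{\varphi(e)}{\varphi^0(e)} .$$

The subroutine redraws whenever $\|\varphi\|_1$ has halved. The parameter $s$, and a rounding parameter $\eta$, are fixed in Theorem 3.1.

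**Algorithm 2** *Lynx-S*: estimating the count of one word

1. Set $\tilde x_0=\mathbf 1$, $b_0=\infty$ and $b_l=\min_{i\le l}B_i$.
2. For $l=1,\dots,k$, give each arc $(u,v)$ of $P_l$ the value $\varphi(u,v)=\tilde x_{l-1}(u)P_l(u,v)$. If $B_l<b_{l-1}$, keep all values. Otherwise apply *Thin*$(\varphi,b_l)$. Let $\tilde x_l(v)$ be the total value entering $v$, rounded down to a power of $1+\eta$ if positive.
3. Independently compute $\tilde y_k=\mathbf 1,\tilde y_{k-1},\dots$ in the same way from the other end.
4. For $1\le t<k$, form the *node estimator* $\hat Z_t=\langle\tilde x_t,\tilde y_t\rangle$.
5. For $1\le t\le k-2$, form the *pair estimator* $\check Z_t$. If $B_{t+1}=b_k$, it is $\tilde x_t^\top P_{t+1}\tilde y_{t+1}$. Otherwise apply *Thin*$(\varphi,b_k)$ to $\varphi(u,v)=\tilde x_t(u)\tilde y_{t+1}(v)$ on $L_{t+1}\times R_{t+1}$, and set $\check Z_t=\sum_{u,v}\tilde\varphi(u,v)P_{t+1}(u,v)$.
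6. Run $O(\varepsilon^{-1}\log n)$ independent copies. For each estimator take the minimum over the copies, and return the largest of these minima.

A stage is restarted whenever a piece it depends on is rebuilt or a stage it depends on redraws. Between restarts, all values only decrease.

### 3.2 Proofs and Analysis

We first check the subroutine, then bound the error, and finally bound the running time.

**Lemma 3.1.** *(Correctness of Split) Algorithm 1 deterministically maintains a partition of the arcs into $O(\log^5n)$ pieces in polylogarithmic amortized time. A piece with budget $B$ has at most $B$ arcs. Its slot is rebuilt only when the number of insertions is a multiple of $B$, and otherwise only loses arcs. There are no more reinsertions than deletions.*

*Proof.* The top bucket has at most $n^2$ arcs. When any other bucket $i$ is filled, it receives only arcs from the last $2^i$ insertions. Bucket $i$ is filled or emptied only at multiples of $2^i$.

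Suppose $m$ arcs are unassigned in step 2. The chosen pair has at least $m/\lambda^2$ arcs, at most $2m/f$ tails and at most $2m/g$ heads. Discarding loses at most $16m/\Delta=m/(2\lambda^2)$ arcs. So each weight class of each bucket yields $O(\log^3n)$ pieces.

A node that evicts $j$ arcs has already lost at least $3j$. Each lost arc was either deleted or evicted at its other end. If $e$ arcs are evicted and $d$ are deleted, then $3e\le2d+e$, so $e\le d$. ∎

We will use the following bounds, stated first for weighted and then for simple graphs:

$$\omega\sqrt{fg}\le2\Delta\|A\|,\quad \|A\|^k\le W_k;\qquad \sqrt{fg}\le\Delta\|A\|,\quad\|A\|^{k+1}\le W_k. \tag{3.1}$$

For the bounds on pieces, test $A$ on the indicator vectors of $L$ and $R$, and use $|P|\ge\sqrt{|L||R|fg}/\Delta$. For the others, take a Perron vector $v$ with $\|v\|_\infty=1$. Then $W_k\ge\mathbf 1^\top A^kv=\|A\|^k\|v\|_1$, and in a simple graph $\|v\|_1\ge\|Av\|_\infty=\|A\|$.

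Fix a time and a word. If $Z=0$, all estimators vanish, so assume $Z>0$. Let $x_l^\top=\mathbf 1^\top P_1\cdots P_l$ and $y_l=P_{l+1}\cdots P_k\mathbf 1$. Define

$$S_l=\frac{\|x_l\|_1}{B_l},\quad X_l=\max_{u\in L_{l+1}}x_l(u),\quad M_l=\sum_{u\in L_{l+1}}x_l(u),\quad \Gamma_t=\max_{1\le i<t}S_i\prod_{l=i+1}^t\omega_lf_l,$$

where an empty maximum is $0$. Primes denote the mirror images. Thus $S'_l=\|y_l\|_1/B_{l+1}$, the numbers $X'_l$ and $M'_l$ are the maximum and the sum of $y_l$ on $R_l$, and $\Gamma'_t=\max_{t<j<k}S'_j\prod_{l=t+1}^j\omega_lg_l$.

Put $\zeta=\log n/(\eta s)$, and assume $\zeta\le\eta\le 1/2$. We write $a=b\pm[E]$ if $|a-b|=O(\eta b+\zeta E)$ with high probability.

**Lemma 3.2.** *(Errors of the Estimators) Every estimator has expectation at most $Z$, and*

$$\hat Z_t=Z\pm[\Gamma_tX'_t+X_t\Gamma'_t+\Gamma_t\Gamma'_t]. \tag{3.2}$$

*In a simple graph,*

$$\check Z_t=Z\pm\Big[\Gamma_tX'_t+X_{t+1}\Gamma'_{t+1}+\Gamma_t\Gamma'_{t+1}+\frac{(M_t+\Gamma_t)(M'_{t+1}+\Gamma'_{t+1})}{b_k}\Big], \tag{3.3}$$

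*and the last term is absent if $B_{t+1}=b_k$.*

*Proof.* The restart and redraw times of a stage depend only on the updates and on earlier stages. Conditioned on those, its current draws are independent and $\tilde\varphi$ is unbiased. All rounding is downward, which proves the first claim.

Let $h\ge0$ be independent of the draws. Each draw contributes at most $2\|\varphi\|_1\|h\|_\infty/(sB)$ to $\langle\tilde\varphi,h\rangle$. The Chernoff bound gives

$$\langle\tilde\varphi,h\rangle=\langle\varphi,h\rangle\pm[\|\varphi\|_1\|h\|_\infty/B]. \tag{3.4}$$

We show by induction on $t$ that

$$\langle\tilde x_t,h\rangle=\langle x_t,h\rangle\pm[\Gamma_t\|h\|_\infty]. \tag{3.5}$$

If stage $t$ samples, then $b_t=B_i$ for some $i<t$, so $\|x_t\|_1\le b_t\Gamma_t$. Also $\Gamma_{t-1}\omega_tf_t\le\Gamma_t$. By induction, $\|\varphi\|_1=\langle\tilde x_{t-1},P_t\mathbf 1\rangle=O(b_t\Gamma_t)$. Whether or not the stage samples, we therefore have $\langle\tilde x_t,h\rangle=\langle\tilde x_{t-1},P_th\rangle\pm[\Gamma_t\|h\|_\infty]$. Now apply the induction hypothesis to $P_th$, whose entries are at most $\omega_tf_t\|h\|_\infty$.

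For (3.2), the mirror image of (3.5) shows that $\tilde y_t=O(X'_t+\Gamma'_t)$ on $R_t$. Apply (3.5) with this restriction of $\tilde y_t$ as $h$. Then apply its mirror image to $\langle x_t,\tilde y_t\rangle$, with $x_t$ restricted to $L_{t+1}$.

For (3.3), the last term comes from (3.4), with $\|\varphi\|_1$ bounded by (3.5) and its mirror image. On $R_t$ we have $P_{t+1}\tilde y_{t+1}=O(X'_t+\Gamma'_{t+1})$. So replacing $\tilde x_t$ by $x_t$ costs the first and third terms. Replacing $\tilde y_{t+1}$ by $y_{t+1}$ then costs the second. ∎

We must show that one of these errors is always small. The main tool limits how many walks can start from a few nodes. Its proof folds a random walk, following the entropy method of Kopparty and Rossman [13].

**Lemma 3.3.** *(Walk Inequality) In a simple graph, for $1\le p\le\kappa$,*

$$\sum_vw_p(v)^{1+\kappa/p}\le W_{2\kappa}\le W_k .$$

*Proof.* Every walk of positive length can be extended, so $W_{2\kappa}\le W_k$. For $p=\kappa$ the first inequality is an identity. Let $p<\kappa$, and assume the graph has an edge.

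Choose $v_p$ with probability proportional to $w_p(v_p)^{1+\kappa/p}$. Then choose a uniform walk $v_0,\dots,v_p$ ending there. This is a Markov chain. Put $a_l=H(v_{l-1}\mid v_l)$, $d_l=a_l+H(v_l\mid v_{l-1})$ and $a=\sum_{l\le p}a_l=\mathbb E\log w_p(v_p)$. The logarithm of the left side of the lemma equals $H(v_p)+(1+\kappa/p)a$.

Let $E_l=H(v_l)+2\sum_{i\le l}a_i$, so that $E_l-E_{l-1}=d_l$. Run the chain forward to position $l$, move back and forth across its last step $\kappa-l$ times, and run it backward to position $0$. Use fresh randomness at every step. The result is a random walk of length $2\kappa$ with entropy $E_l+(\kappa-l)d_l$. Hence

$$d_l\le r_l:=\frac{\log W_{2\kappa}-E_l}{\kappa-l}.$$

The number $r_{l-1}$ is a weighted average of $r_l$ and $d_l$, so $r_{l-1}\le r_l$. Thus $a_l\le r_p$ for all $l\le p$. Summing gives $a\le pr_p$, which rearranges to the claim. ∎

Let $\Lambda=\Delta W_k^{1/T}$. **Through the end of the proof of Theorem 3.1, the symbols $f,g,S,X,M,\Gamma,B,b$ and their primed versions denote logarithms to base $\Lambda$.** By (3.1), $f_l+g_l\le2$.

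Define $\phi_p(a)=\frac p{\kappa+p}(T-a)$ for $p\le\kappa$, and $\phi_p(a)=\frac12(T-a)+p-\kappa$ for $p>\kappa$. Then

$$S_l\le\phi_{l-1}(g_l),\qquad X_l\le\min\{\phi_l(0),\ g_l+\phi_{l-1}(g_l)\}. \tag{3.6}$$

To see this, note that $x_p\le w_p$. For $l\ge2$, the number $\Lambda^{S_l}$ is at most $\Delta$ times the average of $w_{l-1}$ on $L_l$, a set of at least $\Lambda^{g_l}/\Delta$ nodes. Each entry of $x_l$ is at most a sum of $\Lambda^{g_l}$ entries of $w_{l-1}$. Apply Hölder's inequality, using Lemma 3.3 for $p\le\kappa$ and $\|w_p\|_2\le\|A\|^{p-\kappa}W_k^{1/2}$ for $p>\kappa$. The factors of $\Delta$ are absorbed by $\Lambda^T=\Delta^TW_k$. For $l=1$, the bounds $S_1\le0$ and $X_1\le g_1$ are immediate.

It follows that

$$S_l+\max(S_l,X_l)\le2l+1+e_l,\qquad e_l=\begin{cases}\dfrac{(2l-1)T}{\kappa+l}-2l-1,&l\le\kappa,\\[4pt]-1,&l>\kappa.\end{cases} \tag{3.7}$$

Indeed, the left side is at most $g_l+2\phi_{l-1}(g_l)$, which is at most $2l$ when $l>\kappa$. For $l\le\kappa$ this bound is nondecreasing in $g_l$, while the alternative bound $\phi_{l-1}(g_l)+\phi_l(0)$ is nonincreasing. The two meet at $g_l=T/(\kappa+l)$.

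For our lengths, $e_l>0$ only when $(k,l)$ is $(9,3)$, $(12,3)$ or $(12,4)$. There $e_l$ equals $\frac17$, $\frac29$ and $\frac1{10}$, and $S_l$ is at most $\frac{10}3$, $\frac{13}4$ and $\frac{13}3$. Consequently, we always have

$$S_l\le l+\tfrac12,\qquad e_l+e_{k-1-l}\le0. \tag{3.8}$$

**Lemma 3.4.** *(Local Alternative) Let $1\le l<k$, $f=f_{l+1}$ and $g=g_{l+1}$. At least one of the following holds:*

*(a) $S_l+X_l+f+g\le2l+3$;*

*(b) $S_l+M_l+f\le2l+3$ and $S_l+M'_{l+1}\le T$.*

*Proof.* Drop the subscripts, put $d=f+g\le2$, and suppose that (a) fails. Then $S+X>2l+1$ and $d>2-e_l$, so we are in one of the three exceptional cases. We have

$$M+\lceil\tfrac{k-l}2\rceil f+\lfloor\tfrac{k-l}2\rfloor g\le T,\qquad M'+\lceil\tfrac{l+1}2\rceil g+\lfloor\tfrac{l+1}2\rfloor f\le T,\qquad 2X+(\kappa-l)f\le T .$$

The first two count walks that reach $P_{l+1}$ and then cross its arcs alternately in the two directions. The third counts walks that reach the node attaining $X$, visit a neighbor and return $\kappa-l$ times, and leave along another $l$-step walk.

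In each case below, the first inequality comes from eliminating $g_l$ in (3.6).

- *Case $(9,3)$.* Here $2S+X\le10$, so $S<3$. Since $d>9-S-X$,
$$S+M+f\le S+(10-3d)+(10-2X)<4S+X-7<9.$$
Also $S+M'<13-2d<10$.
- *Case $(12,3)$.* Here $3S+X\le13$, so $S<3$. Since $d>16/9$, we get $S+M+f<16-4d<9$ and $S+M'<16-2d<13$.
- *Case $(12,4)$.* Here $2S+X\le13$, so $S<4$ and $X>5$. Hence $f<1.5$. As $d>1.9$, we have $g>0.4$. Then $S+M+f<18.5-4d<11$ and $S+M'<17-2d-g<13$. ∎

**Theorem 3.1.** *(Error Bound of Lynx-S) Let $5\le k\le10$ or $k=12$. For suitable $\eta=\Theta(\varepsilon)$ and $s=\varepsilon^{-2}\log^{O(1)}n$, the outputs over all words sum to $(1\pm O(\varepsilon))W_k$ with high probability.*

*Proof.* We claim that every word has an estimator whose error terms in Lemma 3.2 all have logarithm at most $T$.

Since $X_{l+1}\le\min(X_l+g_{l+1},M_l)$, Lemma 3.4 gives $S_l+f_{l+1}+X_{l+1}\le2l+3$. Each further step adds at most $f+g\le2$. Therefore

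$$\Gamma_t+X_t\le2t+1,\qquad\Gamma'_t+X'_t\le2(k-t)+1. \tag{3.9}$$

Put $\alpha_t=\Gamma_t-t$ and $\beta_t=\Gamma'_t-(k-t)$. Since $\alpha_1=\beta_{k-1}=-\infty$, some $t\in[1,k-2]$ satisfies $\alpha_t\le\beta_t$ and $\alpha_{t+1}>\beta_{t+1}$. By (3.9),

$$\Gamma_t+X'_t\le T,\qquad X_{t+1}+\Gamma'_{t+1}\le T. \tag{3.10}$$

Write $f=f_{t+1}$ and $g=g_{t+1}$. By definition,

$$\Gamma_{t+1}=\max(\Gamma_t,S_t)+f,\qquad\Gamma'_t=\max(\Gamma'_{t+1},S'_{t+1})+g .$$

If both $S_t\le\Gamma_t$ and $S'_{t+1}\le\Gamma'_{t+1}$, then $\alpha_{t+1}-\beta_{t+1}=\alpha_t-\beta_t+f+g-2\le0$, a contradiction. The rest of the proof uses only $\alpha_t\le\beta_t$ and $\alpha_{t+1}\ge\beta_{t+1}$, so by symmetry two cases remain.

*Case 1: $S_t>\Gamma_t$ and $S'_{t+1}>\Gamma'_{t+1}$.* By (3.7) and (3.8), the numbers $\max(S_t,X_t)+\Gamma'_t$ and $\Gamma_{t+1}+\max(S'_{t+1},X'_{t+1})$ sum to at most $2T$. If the first is at most $T$, then (3.10) shows that $\hat Z_t$ qualifies. Otherwise $\hat Z_{t+1}$ does.

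*Case 2: $S_t>\Gamma_t$ and $S'_{t+1}\le\Gamma'_{t+1}$.* Here $\beta_{t+1}\le\alpha_{t+1}$ gives

$$\Gamma'_t-g=\Gamma'_{t+1}\le S_t+f+k-2t-2. \tag{3.11}$$

By (3.8), $\Gamma_t+\Gamma'_t\le2S_t+k-2t\le T$. If alternative (a) holds at $t$, then (3.11) gives $X_t+\Gamma'_t\le T$, and $\hat Z_t$ qualifies.

If (b) holds, we use $\check Z_t$. The first three terms of (3.3) are already bounded. From (b) and (3.11), $M_t+\Gamma'_{t+1}\le T$ and $\Gamma_t+M'_{t+1}\le S_t+M'_{t+1}\le T$. It remains to bound $M_t+M'_{t+1}-b_k$ when $B_{t+1}\ne b_k$. If the least budget lies to the left of $P_{t+1}$, then $M_t-b_k\le S_t$. If it lies to the right, then $M'_{t+1}-b_k\le\Gamma'_{t+1}$. Either way the term is at most $T$, which proves the claim.

So all copies of some estimator are within $O(\eta Z+\zeta\Delta^TW_k)$ of $Z$. This bounds the output from below. By Markov's inequality, each copy of any estimator exceeds $(1+\varepsilon)Z$ with probability at most $1/(1+\varepsilon)$. Hence, with high probability, no minimum in step 6 exceeds $(1+\varepsilon)Z$. There are polylogarithmically many words, so $\zeta=\varepsilon/\log^{O(1)}n$ suffices. ∎

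**Theorem 3.2.** *(Complexity of Lynx-S) For every constant $k$, with or without weights, the amortized update time is $(\varepsilon^{-1}\log n)^{O(1)}$.*

*Proof.* Store vectors and adjacency lists in search trees that support weighted sampling. All nonzero values lie between $n^{-O(1)}$ and $n^{O(1)}$.

Divide time into periods of $b_l$ insertions. During a period, none of $P_1,\dots,P_l$ is rebuilt. Each stage redraws $O(\log n)$ times between restarts, so stage $l$ starts afresh $O(\log^ln)$ times per period.

A fresh start costs $\tilde O(sb_l)$. It either scans $P_l$, when $B_l=b_l$, or samples from $\tilde x_{l-1}$, whose support then has size at most $sb_l$. Until the next fresh start, each entry of $\tilde x_{l-1}$ changes $O(\eta^{-1}\log n)$ times. So each of the at most $sb_l$ stored arcs is re-evaluated that often.

A period thus costs $\tilde O(sb_l/\eta)$, which we charge to the preceding $b_l$ insertions. In the first period the pieces are empty. The lookup triggered by a changed entry or a removed arc is charged to that change.

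A node estimator is refreshed by scanning the side that restarted. The restriction of $\tilde x_t$ to $L_{t+1}$ is refreshed by scanning whichever of the two was rebuilt, and likewise for $\tilde y_{t+1}$. Given these restrictions, a pair estimator is one more stage, with period $b_k$. ∎

## 4 *Lynx-W* for Weighted Graphs

### 4.1 The Proposed Algorithm

Both $W_1$ and $W_2=\|A\mathbf 1\|_2^2$ can be maintained exactly. For $W_3$ we run Algorithm 2 with node estimators only.

For lengths $4$ and $6$ we use a vector $\sigma$ of independent random signs, as in the sketch of Alon, Matias and Szegedy [2]. An update changes two entries of $z=A\sigma$, so $\sigma^\top A^2\mathbf 1=z^\top A\mathbf 1$ is easy to maintain. The difficulty is $\sigma^\top A^3\mathbf 1=z^\top A(A\mathbf 1)$, in which the vectors on both sides of $A$ change.

**Algorithm 3** *Lynx-W*: estimating $\sigma^\top A^3\mathbf 1$

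1. For each piece $P$, let $d_P(u)$ be the weight entering $u$ in $P$, rounded down to a power of $1+\eta$ if positive.
2. For each pair of pieces $P,Q$, keep each arc of $Q$ independently with probability
$$\pi=\min\{1,\ s\max(g_P/f_Q,\ 1/g_Q)\}.$$
The samples for all $O(\log n)$ possible values of $g_P$ are drawn when $Q$ is built.
3. Return $\tilde Y=\sum_{P,Q}\pi^{-1}\sum_{(u,v)\text{ kept}}d_P(u)\,Q(u,v)\,z(v)$.

### 4.2 Proofs and Analysis

**Lemma 4.1.** *(Error Bound of Lynx-W) For $\eta=\varepsilon$ and suitable $s=\varepsilon^{-2}\log^{O(1)}n$, we have $\mathbb E(\tilde Y-\sigma^\top A^3\mathbf 1)^2=O(\varepsilon^2W_6)$.*

*Proof.* Let $d=\sum_Pd_P$. Given $\sigma$, the mean of $\tilde Y$ is $\sigma^\top A^2d$. Since $0\le A\mathbf 1-d\le\eta A\mathbf 1$, rounding contributes $\|A^2(A\mathbf 1-d)\|_2^2\le\eta^2W_6$.

Fix $P,Q$ with $\pi<1$. Then $1/\pi\le s^{-1}(f_Q/g_P)^{2/3}g_Q^{1/3}$. Moreover, $\mathbb Ez(v)^2=\sum_tA(v,t)^2\le\sum_{U:\,v\in L_U}\omega_U^2f_U$, where $U$ ranges over pieces. So the expected sampling variance of the pair is at most $s^{-1}\sum_UV_U$, with

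$$V_U=(\omega_P\omega_Q\omega_U)^2\,g_P^2f_U\,(f_Q/g_P)^{2/3}g_Q^{1/3}\,e .$$

Here $e$ is the number of arcs of $Q$ from $R_P$ to $L_U$. It is at most each of $|R_P|f_Q$, $|Q|$ and $|L_U|g_Q$. Multiplying these three bounds gives

$$V_U^3\le\big(\omega_P^6|R_P|g_P^4\big)\big(\omega_Q^6|Q|f_Q^3g_Q^2\big)\big(\omega_U^6|L_U|f_U^3\big).$$

Each factor is at most $(2\Delta)^6W_6$, because it counts a family of six-step walks:

- the first counts walks $t_1ut_2ut_3ut_4$ around a head $u$ of $P$;
- the second counts walks that start at a head of $Q$ and cross its arcs alternately backward and forward;
- the third counts walks $vt_1vt_2vt_3v$ around a tail $v$ of $U$.

There are polylogarithmically many triples, so the triangle inequality in $L^2$ completes the proof. ∎

**Lemma 4.2.** *(Complexity of Lynx-W) Algorithm 3 has expected amortized update time $(\varepsilon^{-1}\log n)^{O(1)}$.*

*Proof.* Fix a pair $P,Q$. All sums below run over kept arcs.

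If $g_P/f_Q\le1/g_Q$, the sample does not depend on $P$. We store $\sum_vQ(u,v)z(v)$ for each $u$, and the inner product of this vector with $d_P$. A changed entry of $z$ affects at most $s$ kept arcs in expectation.

Otherwise we store $\sum_ud_P(u)Q(u,v)$ for each $v$, and its inner product with $z$. Each $u\in R_P$ has at most $sg_P$ kept arcs in expectation, and $d_P(u)$ changes $O(\eta^{-1}\log n)$ times during the life of $P$. Since $|R_P|g_P\le\Delta B_P$, this costs $\tilde O(sB_P/\eta)$ in total.

In both cases, rebuilding a piece with budget $B$ costs $\tilde O(sB)$ in expectation. By Lemma 3.1, this happens at most once per $B$ insertions. ∎

*Proof of the upper bounds in Theorems 2.1 and 2.2.* For $k=3$, the errors of $\hat Z_1$ and $\hat Z_2$ in (3.2) are at most $\omega_1\omega_2\omega_3g_1g_2$ and $\omega_1\omega_2\omega_3f_2f_3$. By (3.1), the smaller is at most $\prod_l\omega_l\sqrt{f_lg_l}\le(2\Delta)^3W_3$. The last paragraph of the proof of Theorem 3.1 now applies.

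For vectors $a,b$, the product $(\sigma^\top a)(\sigma^\top b)$ has mean $a^\top b$ and variance at most $2\|a\|_2^2\|b\|_2^2$. Take $a,b\in\{A^2\mathbf 1,A^3\mathbf 1\}$ and average over $O(\varepsilon^{-2})$ sign vectors, using $\tilde Y$ in place of $\sigma^\top A^3\mathbf 1$. By Lemma 4.1, Markov's inequality and Cauchy–Schwarz, this substitution changes the averages by $O(\varepsilon)\|a\|_2\|b\|_2$ with probability $0.9$.

Medians of $O(\log n)$ repetitions therefore give $W_4$ and $W_6$ with relative error $O(\varepsilon)$. They also give $W_5$ with additive error $O(\varepsilon)\sqrt{W_4W_6}$. Since $W_5\le\sqrt{W_4W_6}$, the resulting error in $c^5K_5$ is

$$O(\varepsilon)\,c^5\sqrt{K_4K_6}=O(\varepsilon)(c^4K_4+c^6K_6).$$

So $K_{\le6}$ is trackable too. Theorems 3.1 and 3.2 give the remaining lengths for simple graphs. ∎

## 5 Lower Bounds

We now build graphs in which the walks that reveal one bit of a matrix-vector product outweigh all the others.

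### 5.1 The Proposed Reduction

A *template* has node classes $C_0,C_1,\dots$ of sizes $D^{a_0},D^{a_1},\dots$, where $D$ is a large integer. Consecutive classes are joined by a *link*, which is a biregular graph with uniform weights. The last class may also carry a clique, which counts as a link. Every template has the following features.

- Two consecutive classes $C_{r-1}$ and $C_r$ are single nodes.
- An extra class $C_*$ of size $D^\rho$ consists of twins of $C_r$ that are joined only to $C_{r+1}$.
- One link beyond $C_{r+1}$, called the *switch*, has at most $D^\rho$ edges.

A link with degrees $D^f,D^g$ and weight $D^\omega$ has *strength* $f+g+2\omega$. Let $\mu$ be the largest strength. The *loss* of a link is $\mu$ minus its strength.

An *itinerary* is the sequence of classes visited by a $k$-step walk. Its *score* is the sum of the size exponents of its two ends, minus the losses of its steps. A step from $C_i$ to $C_j$ has $f-g=a_j-a_i$. By telescoping, the walks with a given itinerary have total weight

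$$\Theta\big(D^{(k\mu+\text{score})/2}\big). \tag{5.1}$$

An itinerary is *direct* if some segment of it runs straight from $C_r$ across the switch, or does the reverse. A template with integer exponents is *sharp* if some direct itinerary avoiding $C_*$ outscores every itinerary that is not direct.

Given a template, set $D=N^{2k+6}$. We encode a Boolean matrix $F$ with $ND^\rho$ rows and $N$ columns as follows.

1. Build $C_0,\dots,C_{r-1}$ once. Add one node for each row. For each column, add a copy of everything from $C_{r+1}$ onward.
2. Join row $i$ to the class $C_{r+1}$ of column $j$, as in the template, exactly when $F_{ij}=1$.
3. Given a vector $v$, make the switch of column $j$ present exactly when $v_j=1$.
4. For each row $i$, insert its edge to $C_{r-1}$, query the kernel, and delete the edge.

The second graph $G_2$ is a single edge.

### 5.2 Proofs and Analysis

**Lemma 5.1.** *(Correctness of the Reduction) If length $k$ has a sharp template, then $K_k$ is hard. If the template has unit weights, this holds for simple graphs.*

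*Proof.* Let the winning itinerary have weight $\Theta(D^\theta)$. If $(Fv)_i=1$, the graph contains the template without $C_*$, so $W_k=\Omega(D^\theta)$.

Suppose $(Fv)_i=0$. Regard row $i$ as $C_r$ and the other rows as $C_*$. No walk has a direct itinerary. All class sizes and degrees are at most $N$ times those of the template. By (5.1),

$$W_k=O(N^{k+1}D^{\theta-1/2})=O(D^\theta/N^2).$$

Hence a $\sqrt N$-approximation determines $(Fv)_i$. As $n=N^{O(1)}$, we may choose $\delta>0$ with $n^\delta\le\sqrt N$.

Cut a $q\times q$ OMv matrix into blocks of the above shape, and run $O(\log q)$ independent trackers on each block. Let $N$ be a power of $q$ small enough that the size and preprocessing time of a block are at most $\sqrt q$. Each vector needs $O(ND^\rho)$ operations on a block with $N^2D^\rho$ entries. With $O(n^\delta)$ time per operation, the total is $\tilde O(q^{5/2}+q^3/\sqrt N)$, contradicting OMv. ∎

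**Lemma 5.2.** *(Weighted Templates) Every odd $k\ge5$ and every even $k\ge8$ has a sharp template.*

*Proof.* In both cases $r=2$, $\rho=0$, and the switch is $C_3C_4$.

*Odd $k$.* Use classes $C_0,\dots,C_k$. The two end classes have $D^2$ nodes, and the others are single nodes. The two end links have weight $1$, and the others have weight $D$. All losses are zero, so the straight itinerary from $C_0$ to $C_k$ scores $4$. By parity, any itinerary other than this one and its reverse has at most one end in $C_0\cup C_k$. It scores at most $2$.

*Even $k$.* Let $C_0$ have $D^{14}$ nodes, and let $C_1,\dots,C_4$ be single nodes. The four links have weights $1,D^7,D^7,D^8$. The switch has loss $0$, and every other link has loss $2$.

Go from $C_0$ to $C_3$, take $k-6\ge2$ steps on the switch, and return. This itinerary is direct and scores $28-12=16$. An itinerary with at most one end in $C_0$ scores at most $14$. One that has both ends in $C_0$ and is not direct takes more than six steps off the switch, so it also scores at most $14$. ∎

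For simple graphs we use two kinds of links. In a *tree link*, each node of the larger class has one neighbor in the smaller class, so the strength is the difference of the size exponents. A *complete link* has strength equal to their sum.

**Lemma 5.3.** *(Simple Templates) Every odd $k\ge13$ and every even $k\ge28$ has a sharp template with unit weights.*

*Proof. Odd $k$.* Take $r=4$, $\rho=7$ and

$$(a_0,\dots,a_k)=(54,36,18,0,0,\ 16,7,\ 16,7,\ \dots,\ 16,7,\ 0,20,40).$$

The first three and last two links are tree links, and the others are complete. The switch is $C_{k-3}C_{k-2}$, which has $D^7$ edges. Here $\mu=23$. The link to $C_*$ has loss $0$, and the losses along the path are

$$5,5,5,23,7,\ 0,\dots,0,\ 16,3,3 .$$

The straight itinerary scores $94-67=27$.

Call $C_*,C_5,\dots,C_{k-3}$ the *core*. Let the *value* of a class be its size exponent minus the least loss needed to reach the core. The values of $C_0,\dots,C_4$ are $9,-4,-17,-30,-7$. Those of $C_{k-2},C_{k-1},C_k$ are $-16,1,18$. An itinerary that meets the core scores at most the sum of the values of its ends.

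One end has even index and the other has odd index, where $C_*$ counts as even. Even classes other than $C_0$ have value at most $7$, and odd classes other than $C_k$ have value at most $16$. So the score is at most $25$ unless the itinerary is straight.

An itinerary that avoids the core stays on one side of it. It scores at most $54+36-5k\le25$ on the left, and at most $40+20-3k\le21$ on the right.

*Even $k$.* Take $r=7$, $\rho=13$ and

$$(a_0,\dots,a_9)=(78,65,52,39,26,13,0,0,4,9).$$

The first six links are tree links, the others are complete, and $C_9$ carries a clique. The switch is $C_8C_9$, which has $D^{13}$ edges. Here $\mu=18$. The clique has loss $0$, the link to $C_*$ has loss $1$, and the losses along the path are

$$5,5,5,5,5,5,18,14,5 .$$

Going from $C_0$ to $C_9$, staying there, and returning scores $2(78-67)=22$.

Cut an itinerary that is not direct into two halves, each read from its outer end. Each half has at least $14$ steps. We show that its starting size exponent minus its losses is at most $10$.

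A half starting in $C_8$ or $C_9$ scores at most $9$. One starting in $C_*$ loses at least $6$, so it scores at most $7$. Now let it start in one of $C_0,\dots,C_7$. If it never reaches $C_8$, it scores at most $78-70=8$. Otherwise it first arrives in $C_8$ with score at most $8$, unless it comes straight from $C_0$.

In that last case it arrives with score $16$ and has at least six steps left. It is not direct, so its next step does not cross the switch and loses at least $1$. After that it either crosses the switch, losing $5$ more, or loses at least $1$ at every step. Either way it ends with at most $10$. The whole itinerary therefore scores at most $20$. ∎

Lemmas 5.1–5.3 prove the lower bounds for $K_k$. Since all weights are at least $1$, we have $W_j\le W_k$ for $1\le j\le k$. So $n^2K_{\le k}=\Theta(n+W_k)$ in the reduction. In all four templates $n=O(D^\theta/N^2)$, so the same gap holds for $K_{\le k}$. This completes the proofs of Theorems 2.1 and 2.2.

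## 6 Related Work

**Graph Kernels.** Random walk kernels go back to Gärtner, Flach and Wrobel [8]. Finite-length versions are studied in [14, 18]. Static approximation algorithms use low rank structure [12] or random features [7]. *Cheetah* [15] makes the low rank approach dynamic and is the starting point of this paper. These works do not give relative error for a fixed length with sublinear update time on arbitrary graphs.

**Dynamic Counting.** The closest results concern exact counts. Berkholz, Keppeler and Schweikardt [4] classify the conjunctive queries whose answers can be counted with constant update time. Hanauer, Henzinger and Hua [9] show that update time about $\sqrt m$, for $m$ edges, is achievable and conditionally optimal for three-edge paths. Dynamic matrix inversion [6] handles longer walks exactly in polynomial update time. Sampled walks can be maintained quickly in undirected graphs [17], but they follow the degree-normalized transition matrix and do not estimate $W_k$ to relative error. We know of no earlier classification of lengths for approximate counting. Our lower bounds use the original OMv conjecture [10], not the hinted variants refuted in [1].

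**Techniques.** *Split* combines the logarithmic method of Bentley and Saxe [3] with degree bucketing, which is familiar from join processing [11]. Resampling a vector after each multiplication resembles fast randomized iteration [16]. The sign sketch is from [2]. Entropy and homomorphism domination arguments for walks appear in [5, 13].

## 7 Conclusion

We asked which terms of the random walk kernel can be tracked to relative error.

1. **Weighted Graphs.** Under OMv, the trackable lengths are exactly $1,2,3,4,6$. In particular, the series can be tracked when cut off after six steps, but not when cut off after five.
2. **Simple Graphs.** All lengths up to $12$, except possibly $11$, are trackable. Length $13$ is hard.

The classification for simple graphs is incomplete: $k=11$ and the even lengths from $14$ to $26$ remain open. Our algorithms assume that the updates do not depend on their random choices. Their logarithmic factors are large, and we have not evaluated them experimentally.
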